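# Learning Random Causal Graphs with Hidden Confounders via Downsampling: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Downsampling a dataset creates synthetic environments in which conditional distributions can be tested for invariance. We determine how much hidden confounding this idea can overcome in random causal graphs. The graph has $d$ binary variables, and directed edges appear with probability $c\log d/d$. A fraction $s$ of the variables is exposed to confounding, and each exposed pair shares a hidden cause with probability $b/d$. We assume that the observational distribution is known exactly and is faithful, and we do not bound the state spaces of the hidden causes. For $bs>1$ the threshold is
$$c_*=\frac{b}{bs-1-\log(bs)}.$$
Below it, downsampling and invariance tests recover all but $O(d/\log d)$ edges with high probability. Above it, every estimator errs on a constant fraction of the edges, in expectation over the graph and in the worst case over faithful distributions. Estimators based on conditional independence already fail for $c>bs/(bs-1)$, a value that can be smaller than $c_*$ by any factor. The results concern identifiability and give no bounds on sample size or efficient computation.

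## 1 Introduction

A central question in causal learning is how far observational data can stand in for experiments. Nguyen et al. (2026) propose to manufacture environments by downsampling. They change the distribution of source-like variables and then select the parent sets whose conditional distributions stay fixed.

Their setting has no hidden confounders. There, Markov equivalent graphs generate the same distributions, so synthetic environments cannot identify more than conditional independence (CI) tests do. With hidden confounders they can, because reweighting may expose an invariance that no CI statement expresses (Robins, 1986; Verma & Pearl, 1990). Small examples of this are well known. They do not tell us whether the gain matters in a large graph, or where it ends.

We answer both questions for Erdős–Rényi causal graphs with pairwise hidden confounders, given an exact and faithful distribution. Our contributions are:

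**1.** A sharp threshold. Below it, a downsampling procedure that knows nothing about the graph recovers almost all directed edges and confounders. Above it, no estimator can guarantee this for all faithful distributions (Theorem 1).

**2.** A separation. In an explicit range of parameters, CI tests lose a constant fraction of the edges while downsampling loses a vanishing fraction (Theorem 1).

**3.** A discontinuous transition for causal effects. As a variable moves past a critical position in the causal order, the probability that its mechanism is unidentifiable jumps from zero to a positive constant (Theorem 4 and Corollary 1).

## 2 Related Works

The relevant work falls into three groups.

First, constraint-based methods such as FCI handle hidden confounding through CI tests (Spirtes et al., 2000). Further equality constraints were described by Tian & Pearl (2002) and Shpitser & Pearl (2008), and organized into the nested Markov model by Richardson et al. (2023). Evans (2018) proved that this model contains all equality constraints for discrete variables. Thams et al. (2023) test such constraints by resampling. For linear Gaussian models, Asiaee et al. (2026) study sparsest representations under hidden confounding.

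Second, there are graphical criteria for what confounding conceals. Our closures are the reachable closures of Shpitser et al. (2018), and the first part of Theorem 3 is an instance of their arid projection. Our bound sets correspond to the parameterizing sets of Evans (2018). The parity construction in Theorem 2 follows Shpitser & Pearl (2006) and Evans (2021). We prove Theorems 2 and 3 in the form we need, but their ideas come from these works.

Third, equivalence classes of random graphs have been studied through CI statements and interventions (Katz et al., 2019; Jahn et al., 2025). Ancestor sets in a random DAG reach linear size at edge probability $\log d/d$ (Pittel & Tungol, 2001), which explains our scaling. The pruning that defines a closure resembles the cascades in interdependent networks analyzed by Buldyrev et al. (2010).

**Existing Limitations.** The graphical criteria treat one graph at a time. To our knowledge, no earlier result determines when observational data identify a large random graph with hidden confounders, or shows that constraints beyond CI move this boundary.

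## 3 Problem Formulation and Background

Let $V=\{1,\dots,d\}$ be numbered in a causal order. A *mixed graph* $G$ has directed edges $u\to v$ with $u<v$, and bidirected edges $u\leftrightarrow v$. Each bidirected edge represents a hidden variable with these two children. The hidden variables are independent and have finite state spaces of any size. Each $X_v\in\{\pm1\}$ is drawn from a table indexed by its observed and hidden parents.

Let $\mathcal M(G)$ be the set of strictly positive distributions of $X$ obtained in this way. We write $\mathrm{pa}(U)$ for the vertices with a child in $U$, and $\mathrm{An}(U)$ for $U$ together with its ancestors. A *district* of the induced graph $G[U]$ is a connected component of its bidirected edges.

**Definition 1 (Faithfulness).** Let $I(G)$ be the set of polynomials with rational coefficients that vanish on $\mathcal M(G)$. A distribution $P\in\mathcal M(G)$ is *faithful* to $G$ if every such polynomial vanishing at $P$ belongs to $I(G)$.

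For each $G$, hidden state spaces of some fixed finite size generate all of $\mathcal M(G)$ (Rosset et al., 2018). With these state spaces almost all tables are faithful, since there are only countably many polynomials to avoid.

An *estimator* maps a distribution to a mixed graph. Its error, $\mathrm{SHD}$, is the number of vertex pairs on which the output differs from $G$.

**Definition 2 (Random Causal Graph).** Fix $b,c>0$ and $s\in(0,1]$. Each vertex is *exposed* with probability $s$. Each exposed pair receives a bidirected edge with probability $b/d$. Each pair $u<v$ receives $u\to v$ with probability $p=c\log d/d$. All choices are independent.

Let $B$ be the bidirected part of $G$, and let $\theta(x)$ be the largest solution of
$$\theta=s(1-e^{-bx\theta}). \tag{1}$$
The function $\theta$ is continuous, and it is positive exactly when $bsx>1$. In that case the restriction of $B$ to the first $xd$ vertices has, with high probability, one component of size $(x\theta(x)+o(1))d$, and all others have size $o(d)$. A further vertex is adjacent to this component with probability $\theta(x)+o(1)$. For these facts and for local convergence of sparse random graphs, see van der Hofstad (2024).

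**Definition 3 (Closure).** The *closure* $\langle T\rangle$ of $T\subseteq V$ is the largest set $K\supseteq T$ in which every vertex has both a directed path to $T$ and a bidirected path to $T$, each inside $K$.

A largest such set exists because the property is preserved by unions. The closure increases with $T$, and it does not depend on the directed edges whose tails lie in $T$.

**Core Idea.** Repeated downsampling can remove the confounding around $v$ until only $\langle v\rangle$ remains. We show that in a random graph this set is typically either $\{v\}$ or of linear size, and we locate the transition.

## 4 Invariance under Hidden Confounding

### 4.1 An Overview

For $bs>1$ put
$$c_*=\frac{b}{bs-1-\log(bs)},\qquad c_{\rm CI}=\frac{bs}{bs-1}.$$
Both are infinite when $bs\le1$. For $t>0$, define the strictly concave function
$$F_t(\theta)=t\theta+b^{-1}\log(1-\theta/s),\qquad 0\le\theta<s.$$
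Equation 1 gives
$$(t-x)\theta(x)=F_t(\theta(x)). \tag{2}$$
The maximum of $F_t$ is $(bst-1-\log(bst))/b$ when $bst>1$, and zero otherwise. Let $\tau$ be the value of $t$ at which this maximum equals $1/c$. Then $\tau>1$ exactly when $c<c_*$.

For $t>\tau$, let $\theta_t$ be the larger root of $F_t=1/c$. Define $x_t$ by $\theta(x_t)=\theta_t$, and put
$$m_t=x_t\theta_t=t\theta_t-1/c.$$
The graph has about $N_d=\frac c2d\log d$ directed edges and $\Theta(d)$ bidirected edges.

**Theorem 1 (Recovery Threshold).** *Let $G$ be drawn as in Definition 2, and let $d\to\infty$.*

*(a) If $c<c_*$, then with high probability Algorithm 1 has $\mathrm{SHD}=O(d/\log d)$ for every $P$ faithful to $G$.*

*(b) If $c>c_*$, every estimator satisfies*
$$\mathbb E\Big[\sup_{P\text{ faithful to }G}\mathrm{SHD}\Big]\ \ge\ \Big(2\int_\tau^1m_t\,dt-o(1)\Big)N_d.$$

*(c) If $c>c_{\rm CI}$, every estimator that uses $P$ only through its CI statements satisfies, for any choice of faithful $P$,*
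$$\mathbb E[\mathrm{SHD}]\ \ge\ \Big(2\int_0^{1-1/c}x\theta(x)\,dx-o(1)\Big)N_d.$$

*Both integrals are positive. Both lower bounds hold even if the estimator is told the causal order and all bidirected edges.*

The proof is in Appendix A.6.

**A. Optimality.** Part (b) applies to all estimators, including those that use inequality constraints. Downsampling therefore reaches the information-theoretic threshold. For estimators that use only the rational polynomial identities satisfied by $P$, the bound in (b) holds for every choice of faithful $P$.

**B. Separation.** For $bs>1$ we have $c_*>c_{\rm CI}/s$. The ratio $c_*/c_{\rm CI}$ is unbounded as $b\downarrow1$, even when $s=1$.

### 4.2 Building the Environments

Let $R$ be the current distribution, initially $P$. A *step* $(w,A)$, with $w\notin A$, replaces it by
$$R(x)\cdot\frac{1/2}{R(x_w\mid x_A)}.$$
This is downsampling: a record is kept with probability proportional to $1/R(x_w\mid x_A)$. Afterwards $X_w$ is uniform and independent of $X_A$.

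A step can create an independence artificially. The next definition excludes this without referring to the graph.

**Definition 4 (Separable Set).** A *plan* for $S\subseteq V$ is a sequence of at most $d$ steps, none of which satisfies $w\in S\subseteq A\cup\{w\}$. The set $S$ is *separable* if some plan yields a distribution $R$ with
$$R(x_v\mid x_Z,x_a)=R(x_v\mid x_Z)\quad\text{for all }x \tag{3}$$
for some distinct $a,v\in S$ and some $Z\subseteq V\setminus\{a,v\}$ containing $S\setminus\{a,v\}$.

Equation 3 says that the law of $X_v$ given $X_Z$ is invariant across the environments $X_a=\pm1$.

Call $S$ *bound* if it has a *witness*. A witness is a nonempty bidirected-connected set $K$ such that $S\subseteq K\cup\mathrm{pa}(K)$ and every vertex of $K$ has a directed path inside $K$ to $S\cap K$. Every witness lies in $\langle S\rangle$.

**Theorem 2 (Invariance Test).** *Let $G$ be any mixed graph and let $P$ be faithful to it. A set $S$ with $|S|\ge2$ is separable if and only if it is not bound.*

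The proof is in Appendix A.1. The resulting algorithm is the usual collider rule, with separability in place of conditional independence.

**Algorithm 1.**

1. Join $u$ and $v$ if $\{u,v\}$ is not separable.
2. For each path $u-v-w$ with $u,w$ not joined and $\{u,v,w\}$ not separable, put arrowheads at $v$ on both edges.
3. Return edges with one arrowhead as directed and edges with two as bidirected. Discard the rest.

The algorithm uses neither the causal order nor $b,c,s$.

### 4.3 Finding the Concealed Edges

Call a pair $u<v$ *covered* if $u$ has a child in $\langle v\rangle\setminus\{v\}$. Let $\mathrm{Dis}(v)$ be the district of $v$ in $G[\mathrm{An}(v)]$. Call the pair *CI-covered* if $u$ has a child in $\mathrm{Dis}(v)\setminus\{v\}$.

**Theorem 3 (Concealed Edges).** *Let $G$ and $G'$ differ only in the edge $u\to v$.*

*(i) If $(u,v)$ is covered in either graph, then the graphs have the same covered pairs and $I(G)=I(G')$.*

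*(ii) If $(u,v)$ is CI-covered in either graph, then it is CI-covered in both, and their faithful distributions have the same CI statements.*

The proof is in Appendix A.2.

### 4.4 The Size of the Closures

**Theorem 4 (Closure Transition).** *Let $G$ be drawn as in Definition 2. Fix $t\in(0,1]$ and let $v=\lfloor td\rfloor$.*

*(i) If $t<\tau$, then $\Pr(\langle v\rangle=\{v\})\to1$. For each fixed $k$, with high probability every $T\subseteq[1,v]$ with $|T|\le k$ has $|\langle T\rangle|\le\sqrt d$.*

*(ii) If $t>\tau$, then $\Pr(\langle v\rangle\ne\{v\})\to\theta_t$. Conditionally on this event, $|\langle v\rangle|/d\to m_t$ in probability. The expected number of covered pairs $(u,v)$ is at least $(m_t-o(1))d$.*

The proof is in Appendices A.3 and A.4. The intuition is as follows. Suppose the closure is dense among the first $xd$ vertices. Then a fraction $\theta(x)$ of the later vertices can join it through bidirected edges. The ancestors of $v$ among these vertices grow like $d^{c\theta(x)(t-y)}$ down to position $y$. They become dense by position $x$ only if $c(t-x)\theta(x)\ge1$.

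The *mechanism* of $v$ is the law of $X_v$ under intervention on all other observed variables. It is *identifiable* if $G$ and $P$ determine it for every $P\in\mathcal M(G)$.

**Corollary 1.** *The probability that the mechanism of $v=\lfloor td\rfloor$ is unidentifiable tends to $0$ for $t<\tau$ and to $\theta_t$ for $t>\tau$. If $\tau<1$, this limit jumps at $\tau$ by $s-1/(b\tau)>0$.*

## 5 Numerical Illustration

The following values are computed from the formulas above.

| $b$ | $s$ | CI tests fail for $c$ above | Downsampling succeeds for $c$ below |
|---|---|---|---|
| 2 | 1 | 2 | 6.52 |
| 3 | 1 | 1.5 | 3.33 |
| 10 | 1 | 1.11 | 1.49 |
| 30 | 0.1 | 1.5 | 33.3 |

For $b=3$, $s=1$ and $c=3.3$, any estimator based on CI statements makes more than $N_d/5$ errors in expectation for large $d$. Algorithm 1 makes $o(d)$ errors with high probability.

## 6 Conclusion

In random graphs with hidden confounders, synthetic environments identify much more than CI tests, and they succeed up to the information-theoretic threshold.

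**Limitations.** Algorithm 1 uses the exact distribution and searches over exponentially many plans. We do not treat $c=c_*$. We do not prove that the error constants in Theorem 1 are optimal, or that CI tests succeed for all $c<c_{\rm CI}$. Part (b) of that theorem relies on unrestricted hidden state spaces.

## References

- Asiaee, Pal, O'Quinn, Long (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.
- Buldyrev, Parshani, Paul, Stanley, Havlin (2010). Catastrophic cascade of failures in interdependent networks. *Nature* 464.
- Evans (2018). Margins of discrete Bayesian networks. *Ann. Statist.* 46.
- Evans (2021). Dependency in DAG models with hidden variables. *UAI*.
- van der Hofstad (2024). *Random Graphs and Complex Networks*, Vol. 2.
- Jahn, Eberhardt, Schulman (2025). Lower bounds on the size of Markov equivalence classes. *UAI*.
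- Katz, Shanmugam, Squires, Uhler (2019). Size of interventional Markov equivalence classes in random DAG models. *AISTATS*.
- Meek (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- N. H. Nguyen, P. L. Nguyen, Truong, Hoang, Sugiyama (2026). Causal graph learning via distributional invariance of cause-effect relationship. *TMLR*; arXiv:2602.03353.
- Pittel, Tungol (2001). A phase transition phenomenon in a random directed acyclic graph. *Random Struct. Algorithms* 18.
- Richardson (2003). Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30.
- Richardson, Evans, Robins, Shpitser (2023). Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.* 51.
- Robins (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.
- Rosset, Gisin, Wolfe (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* 18.
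- Shpitser, Evans, Richardson (2018). Acyclic linear SEMs obey the nested Markov property. *UAI*.
- Shpitser, Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Shpitser, Pearl (2008). Dormant independence. *AAAI*.
- Spirtes, Glymour, Scheines (2000). *Causation, Prediction, and Search*.
- Thams, Saengkyongam, Pfister, Peters (2023). Statistical testing under distributional shifts. *JRSS B* 85.
- Tian, Pearl (2002). On the testable implications of causal models with hidden variables. *UAI*.
- Verma, Pearl (1990). Equivalence and synthesis of causal models. *UAI*.

## A PROOFS

### A.1 Proof of Theorem 2

**Bound sets are not separable.** Let $K$ witness $S$. Put independent uniform signs $h_e$ on the edges of a bidirected spanning tree of $K$. For each $z$ in the symmetric difference $K\triangle S$, choose a child $\phi(z)\in K$. Let the variables outside $K$ be independent uniform signs. For $w\in K$ set
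$$X_w=\xi_w\prod_{e\ni w}h_e\prod_{\phi(z)=w}X_z.$$
Here $\xi_w=1$ except at one vertex, where it is an independent sign with mean $1/2$.

The signs $\prod_{e\ni w}h_e$, $w\in K$, are uniform subject to having product one. Hence the variables $Y_w=X_w\prod_{\phi(z)=w}X_z$ have law $2^{-|K|}(1+\frac12\prod_w y_w)$, independently of the variables outside $K$. Given those variables, $X_K\mapsto Y$ is a bijection by acyclicity. Also $\prod_wY_w=\prod_{z\in S}X_z$. Therefore
$$P_S(x)=2^{-d}\Big(1+\tfrac12\prod_{z\in S}x_z\Big)\in\mathcal M(G). \tag{4}$$

Under $P_S$, the variable $X_w$ is uniform given $X_A$ unless $w\in S\subseteq A\cup\{w\}$. Every plan for $S$ thus leaves $P_S$ unchanged, and Equation 3 fails for every permitted $a,v,Z$.

For a fixed plan, $R$ is a rational function of $P$ with positive denominators. Each failure therefore says that a polynomial with rational coefficients is nonzero at $P_S$. This polynomial is not in $I(G)$, so it is nonzero at every faithful $P$.

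**Other sets are separable.** For $U\subseteq V$, let $Q[U]$ be the product of the tables of $U$, averaged over the hidden variables. It is positive and depends only on the coordinates in $U\cup\mathrm{pa}(U)$. Two identities follow from this definition (Tian & Pearl, 2002):

- If $U'\subseteq U$ contains all its ancestors in $G[U]$, then summing $Q[U]$ over $x_{U\setminus U'}$ gives $Q[U']$.
- $Q[U]$ is the product of $Q[D]$ over the districts $D$ of $G[U]$.

Put $r_w=Q[U_{\le w}]/Q[U_{<w}]$, where subscripts restrict a set by the causal order. For $w$ in a district $D$, the second identity gives $r_w=Q[D_{\le w}]/Q[D_{<w}]$. Hence $\prod_{w\in D}r_w=Q[D]$.

Let $v=\max S$. We maintain disjoint sets $U\ni v$ and $J$ such that
$$S\cup\mathrm{pa}(U)\subseteq U\cup J,\qquad R(x_U,x_J)=2^{-|J|}Q[U].$$
Start with $U=V$ and $J=\emptyset$, and alternate two operations.

1. Replace $U$ by the ancestors of $S\cap U$ in $G[U]$. This only marginalizes.
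2. Let $D$ be the district of $v$ in $G[U]$. Apply the step $(w,J\cup U_{<w})$ for each $w\in U\setminus D$. Then move $U\setminus D$ into $J$.

The conditional of $X_w$ given $X_{J\cup U_{<w}}$ is $r_w$. Each step replaces that factor by $1/2$ and preserves the other conditionals, so the invariant is maintained. The steps form a plan for $S$: each vertex is used at most once, and if $w\in S$ then $v\notin J\cup U_{\le w}$.

When $U$ stops changing, it is bidirected-connected and all its vertices have directed paths inside $U$ to $S\cap U$. Since $S$ is not bound, some $a\in S$ lies outside $U\cup\mathrm{pa}(U)$. Then $a\in J$, and $R(x_U,x_J)$ does not depend on $x_a$. Equation 3 holds with $Z=(U\cup J)\setminus\{a,v\}$. ∎

### A.2 Proof of Theorem 3

Let $G$ be the graph containing $e=(u\to v)$. Adding an edge preserves both kinds of covering, so we may assume that the hypothesis holds in $G$.

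**(i)** Let $w\in\langle v\rangle\setminus\{v\}$ be a child of $u$. There is a directed path from $u$ through $w$ to $v$ that avoids $e$ and, after $u$, stays in $\langle v\rangle$.

If $v\in\langle z\rangle$, then $\langle v\rangle\subseteq\langle z\rangle$, so any use of $e$ inside $\langle z\rangle$ can be rerouted along this path. Deleting $e$ therefore preserves the closure of every vertex. The only pairs that could cease to be covered are the pairs $(u,z)$ with $v\in\langle z\rangle\setminus\{z\}$. These remain covered through $w$.

We now use the theorem of Evans (2018): for finite observed and unrestricted hidden state spaces, $\mathcal M(G)$ satisfies exactly the same polynomial equations as the nested Markov model of $G$. That model is defined by the recursive factorization in the two identities of Appendix A.1. The recursion starts at $V$ and either deletes a childless vertex or passes to a district. At each set $U$ that it reaches, it uses only the childless vertices of $G[U]$, its districts $D$, and the sets $D\cup\mathrm{pa}(D)$.

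By induction, every reached set containing $v$ contains $\langle v\rangle$. In such a set, $u$ has the child $w$ in the district of $v$ whether or not $e$ is present. The two recursions therefore coincide, and $I(G)=I(G')$.

**(ii)** The vertex $u$ has a child in $\mathrm{Dis}(v)\setminus\{v\}$, so it is an ancestor of $v$ without $e$. Deleting $e$ preserves all ancestor sets and $\mathrm{Dis}(v)$.

For faithful distributions, CI statements coincide with graphical separations (Meek, 1995). Whether $Z$ separates $U_1$ from $U_2$ is decided in the undirected graph that makes $D\cup\mathrm{pa}(D)$ a clique for every district $D$ of $G[\mathrm{An}(U_1\cup U_2\cup Z)]$ (Richardson, 2003). A district of this kind that contains $v$ also contains $\mathrm{Dis}(v)$. Its clique therefore contains $u$ with or without $e$. ∎

### A.3 Proof of Theorem 4: Upper Bounds

Only the vertices up to $v$ matter. Write $y_w=w/d$. Given $x$, call $w$ *early* if $y_w\le x$ and *late* otherwise. Let $C_x(w)$ be the component of $w$ in the restriction of $B$ to $w$ and the early vertices. For an integer $L\ge1$, put
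$$A_{x,L}=\{w:|C_x(w)|>L\}.$$

With high probability $B$ has maximum degree at most $\log d$. By local convergence, the density of $A_{x,L}$ in each fixed interval of positions tends in probability to $\theta_L(x)$. Here $\theta_L(x)$ is $s$ times the probability that a Poisson$(bsx)$ branching process has more than $L$ individuals, and $\theta_L(x)\downarrow\theta(x)$.

By passing to subsequences, we may condition on a sequence of graphs $B$ with these properties for all $L$, all rational $x$ and all rational intervals. Balls of fixed radius in $B$ then have size $d^{o(1)}$. We say that an event holds *overwhelmingly* if, over the directed edges, it fails with probability $O(d^{-C})$ for every fixed $C$.

**Lemma 1.** *Let $A$ be a deterministic set with limiting density $\alpha$ in every interval. Let $\mathrm{An}_A(z)$ consist of $z$ and the vertices with a directed path to $z$ that lies in $A\cup\{z\}$. For each $\eta>0$, overwhelmingly, all $j<z$ satisfy*
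$$|\mathrm{An}_A(z)\cap(j,d]|\le d^{c\alpha(y_z-y_j)+\eta}.$$

*Proof.* Scan the vertices downward from $z$, and let $n$ count those found so far. At a vertex of $A$, the count increases with probability at most $pn$. The expectation of $n(n+1)\cdots(n+r-1)$ is therefore multiplied by at most $1+rp$. Hence
$$\mathbb E n^r\le r!\,e^{rp|A\cap(j,z)|}\le d^{r(c\alpha(y_z-y_j)+o(1))}.$$
Apply Markov's inequality with large $r$, followed by a union bound. ∎

For $\gamma>0$, let $H(\gamma)$ be the following statement. For every fixed $k$ and $\eta>0$, overwhelmingly,
$$|\langle T\rangle\cap(j,d]|\le d^{\gamma(t-y_j)+\eta} \tag{5}$$
for all $T\subseteq[1,v]$ with $|T|\le k$ and all $0\le j\le v$. Lemma 1 with $A=V$ proves $H(c)$.

**Lemma 2.** *Suppose $H(\gamma)$ holds. Let $x\in(0,t)$ be rational, with $\varepsilon=1-\gamma(t-x)>0$. Then $H(\gamma')$ holds for every $\gamma'>\max\{c\theta(x),\gamma-\varepsilon\}$.*

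*Proof.* Choose $L$ with $c\theta_L(x)<\gamma'$. Write $A=A_{x,L}$ and $K=\langle T\rangle$. Call a vertex of $K$ a *seed* if it lies in $T$ or outside $A$. We first show that there are few seeds.

From a seed $w\notin T$, follow a bidirected path inside $K$ towards $T$. Stop at the first vertex $z\ne w$ that is late or lies in $T$. The preceding vertices lie in $C_x(w)$, so $z$ is within $B$-distance $L$ of $w$. Only $d^{o(1)}$ vertices are this close to $T$. Every other seed is *linked*: it lies in $K\setminus T$ and has a distinct late partner in $K\setminus T$ within distance $L$.

Fix $T$, $j$ and an integer $r$. Consider tuples $(w_1,z_1,\dots,w_r,z_r)$ of distinct vertices of $[1,v]\setminus T$, where $w_i>j$, $z_i$ is late, and their $B$-distance is at most $L$. Let $T'$ be $T$ together with these $2r$ vertices.

If the tuple lies in $K$, each of its vertices has a child in $K\subseteq\langle T'\rangle$. The set $\langle T'\rangle$ is independent of the directed edges with tails in $T'$. Hence the probability that the tuple lies in $K$, and that $\langle T'\rangle$ satisfies Equation 5 with slack $\eta/4$, is at most
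$$\prod_{i=1}^r\big(p\,d^{\gamma(t-y_{w_i})+\eta/4}\big)\big(p\,d^{\gamma(t-x)+\eta/4}\big).$$
Each $w_i$ has $d^{o(1)}$ possible partners. Moreover,
$$p\,d^{\gamma(t-x)}=d^{-\varepsilon+o(1)},\qquad \sum_{w>j}p\,d^{\gamma(t-y_w)}\le\frac c\gamma\,d^{\gamma(t-y_j)}.$$
Since $t-y_j\le1$, we also have $\gamma(t-y_j)-\varepsilon\le\gamma'(t-y_j)$.

Put $M=d^{\gamma'(t-y_j)+\eta}$. By $H(\gamma)$, all the sets $\langle T'\rangle$ overwhelmingly satisfy the required bound. On that event, the expected number of tuples inside $K$ is at most $(Md^{-\eta/2+o(1)})^r$.

If at least $M$ linked vertices exceed $j$, then $K$ contains at least $(M/2)^r$ tuples. Indeed, when the pairs are chosen greedily, each choice excludes only $d^{o(1)}$ others. Markov's inequality bounds the probability of this by $d^{-r\eta/3}$, apart from the failure of $H(\gamma)$. Since $r$ is arbitrary, a union bound shows that overwhelmingly, for all $T$ and $j$, at most $2d^{\gamma'(t-y_j)+\eta}$ seeds exceed $j$.

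Every vertex of $K$ belongs to $\mathrm{An}_A(z)$ for some seed $z$: follow its directed path towards $T$ up to the first seed. By Lemma 1,
$$|K\cap(j,d]|\le\sum_{\text{seeds }z>j}d^{\gamma'(y_z-y_j)+\eta}.$$
Group the seeds into intervals of length $d/\log d$. Each of the $O(\log d)$ groups contributes $O(d^{\gamma'(t-y_j)+2\eta})$. As $\eta$ is arbitrary, $H(\gamma')$ follows. ∎

Let $\gamma_0=\inf\{\gamma>0:H(\gamma)\}$, and suppose $\gamma_0>0$. Because Equation 5 allows arbitrary slack, $H(\gamma_0)$ holds.

If $\gamma_0t\le1$, Lemma 2 with a small $x$, for which $\theta(x)=0$, contradicts minimality. Hence $x_0=t-1/\gamma_0>0$. Lemma 2 and minimality give $c\theta(x)\ge\gamma_0$ for every rational $x\in(x_0,t)$. By continuity,
$$c(t-x_0)\theta(x_0)\ge1.$$
By Equation 2, this is impossible for $t<\tau$, and it forces $x_0\le x_t$ for $t>\tau$. We conclude that

- for $t<\tau$, $H(\gamma)$ holds for every $\gamma>0$;
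- for $t>\tau$, $H(1/(t-x_t))$ holds.

The first conclusion gives the $\sqrt d$ bound in (i). The next lemma concerns the unconditioned random graph.

**Lemma 3.** *With high probability, no bidirected-connected set $K$ with $|K|\le\sqrt d$ splits into at most three roots and at least two further vertices that each have a child in $K$. Also, $\Pr(2\le|\langle v\rangle|\le L)=O(p)$ for fixed $L$.*

*Proof.* Suppose $K$ has $n$ vertices, of which $m\ge n-3$ are not roots. By Cayley's formula, the expected number of such structures is at most
$$\binom dn n^3\,n^{n-2}(b/d)^{n-1}(np)^m\le d\,C^n(np)^m$$
for a constant $C$. The sum over $m\ge2$ and $n\le\sqrt d$ is $O(dp^2)=o(1)$. With the single prescribed root $v$ and bounded $n\ge2$, the same count is $O(p^{n-1})$. ∎

For $t<\tau$, the $\sqrt d$ bound and Lemma 3 give $\Pr(\langle v\rangle=\{v\})\to1$. This completes (i).

For $t>\tau$, fix a rational $x\in(x_t,t)$. Overwhelmingly, $\langle v\rangle$ has at most $d^{1-\delta}$ late vertices for some $\delta>0$. Each of its vertices outside $A_{x,L}$ is within $B$-distance $L$ of one of these. Thus, with high probability,
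$$|\langle v\rangle|\le(x\theta_L(x)+o(1))d.$$

A specified late $z\ne v$ belongs to $\langle v\rangle$ with probability at most $d^{-\delta+o(1)}$. To see this, apply Equation 5 to $\langle\{v,z\}\rangle$ and then expose the edges leaving $z$. With high probability, therefore, no such $z$ within distance $L$ of $v$ belongs to $\langle v\rangle$.

If in addition $v\notin A_{x,L}$, then $\langle v\rangle\subseteq C_x(v)$ has at most $L$ vertices. By Lemma 3,
$$\Pr(\langle v\rangle\ne\{v\})\le\theta_L(x)+o(1).$$
Letting $L\to\infty$ and $x\downarrow x_t$ proves the upper bounds in (ii).

### A.4 Proof of Theorem 4: Lower Bounds

**Lemma 4.** *Allow each vertex between $xd$ and $v$ independently with probability $\alpha$, where $c\alpha(t-x)>1$. For some $\delta>0$, with high probability at least $\delta d$ of these vertices have directed paths to $v$ through allowed vertices.*

*Proof.* Scan downward from $v$. When $n$ vertices have been found, including $v$, the waiting time for the next is geometric with mean
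$$\frac1{\alpha(1-(1-p)^n)}\le\frac1\alpha\Big(1+\frac1{np}\Big).$$
The total for $n\le\lceil\delta d\rceil$ has mean at most $(\delta/\alpha+1/(c\alpha)+o(1))d$. Its variance is $O(d+p^{-2})=o(d^2)$. For small $\delta$, Chebyshev's inequality shows that the total is below $(t-x)d$ with high probability. ∎

Let $t>\tau$, and fix $x$ with $c(t-x)\theta(x)>1$. By Equation 2 and concavity, we can take $x$ arbitrarily close to $x_t$. Let $\Gamma_0$ be the largest component of $B$ on the early vertices. Put $n_0=\lceil(1-\eta)x\theta(x)d\rceil$ for small $\eta>0$. With high probability, $|\Gamma_0|/2<n_0\le|\Gamma_0|$.

For a set $A$ of late vertices, let $M(A)$ contain those with a directed path to $v$ inside $A$. It is empty if $v\notin A$. Let $\Psi(A)$ be the component of $B[\Gamma_0\cap\mathrm{pa}(M(A))]$ with at least $n_0$ vertices, or the empty set if there is none. This component is unique, and $\Psi$ is monotone. Define
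$$A_i=\{\text{late vertices with a }B\text{-neighbor in }\Gamma_i\},\qquad\Gamma_{i+1}=\Psi(A_i).$$
Both sequences decrease. If their limits satisfy $\Gamma_\infty\ne\emptyset$, then by Definition 3,
$$\Gamma_\infty\cup M(A_\infty)\subseteq\langle v\rangle. \tag{6}$$

The sets $A_i$ and $\Gamma_i$ depend on each other. We remove this dependence by a coupling. Condition on the directed edges, the exposures, and the restriction of $B$ to the early vertices. Put $\pi(n)=1-(1-b/d)^n$.

Given the history through $A_i$, all that is known about the bidirected edges from $w\in A_i$ into $\Gamma_i$ is that at least one is present. The vertices of $A_i$ therefore remain in $A_{i+1}$ independently, each with probability $\pi(|\Gamma_{i+1}|)/\pi(|\Gamma_i|)$. The process has the same law if we draw independent uniform variables $U_w\in[0,1]$ and set
$$A_i=\{\text{exposed late }w:U_w\le\pi(|\Gamma_i|)\}.$$

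In this version, let $A^-=\{\text{exposed late }w:U_w\le\pi(n_0)\}$. If $\Psi(A^-)\ne\emptyset$, induction gives $A_i\supseteq A^-$ and $\Gamma_i\supseteq\Psi(A^-)$ for all $i$.

Now remove the conditioning. The set $A^-$ is independent of the directed edges and of $B$ on the early vertices. It contains each late vertex independently with probability $\alpha=s\pi(n_0)$. By Equation 1, $\alpha\to\theta(x)$ as $d\to\infty$ and then $\eta\to0$. We may therefore assume that $c\alpha(t-x)$ exceeds one by a fixed margin.

The vertex $v$ lies in $A^-$ with probability $\alpha$. On this event, Lemma 4 shows that $M(A^-)$ has linear size with high probability. Each early vertex then has a child in $M(A^-)\setminus\{v\}$ with probability $1-o(1)$, independently of $B$ on the early vertices.

The early vertices with such a child consequently contain a bidirected component of size $(x\theta(x)+o(1))d$. This component must lie in $\Gamma_0$, so $\Psi(A^-)\ne\emptyset$. By Equation 6, with probability at least $\alpha-o(1)$, the closure $\langle v\rangle$ has at least $n_0$ vertices and $(x-o(1))d$ pairs $(u,v)$ are covered.

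Let $\eta\to0$ and $x\uparrow x_t$. Together with Appendix A.3, this proves (ii). ∎

### A.5 Proof of Corollary 1

The mechanism of $v$ is identifiable exactly when $\langle v\rangle=\{v\}$. This criterion is due to Shpitser & Pearl (2006), and it also follows from Appendix A.1.

If $\langle v\rangle=\{v\}$, the reduction there with $S=\{v\}$ computes $Q[\{v\}]$, which is the mechanism. Otherwise, use the parity construction with $S=\{v\}$ and $K=\langle v\rangle$. Under intervention on the other variables, $X_v$ is uniform, because it contains a factor $h_e$. The same distribution $P_{\{v\}}$ is generated by independent variables with $X_v$ biased, and that model has a different mechanism.

Theorem 4 now gives the limits. As $t\downarrow\tau$, the root $\theta_t$ tends to the maximizer $s-1/(b\tau)$ of $F_\tau$. ∎

### A.6 Proof of Theorem 1

**(a)** Here $\tau>1$. By Theorem 4(i) and Lemma 3, with high probability every witness $K$ of a set $S$ with $|S|\le3$ has at most one vertex outside $S$.

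If it has one, then $|K|\le4$ and $K$ spans a bidirected tree and a directed edge. It therefore contains a cycle of length at most four in the underlying multigraph, where a double edge counts as a cycle. All of $S$ lies within distance four of this cycle.

Call a vertex *exceptional* if it is within distance six of such a cycle. The expected number of these cycles is $O(\log^4d)$, and the maximum degree is $O(\log d)$ with high probability. The exceptional vertices, the pairs of them, and the edges incident to them therefore number $(\log d)^{O(1)}$ with high probability.

Let $v$ be a nonexceptional vertex. For a set of size at most three that contains $v$ or one of its neighbors, every witness lies inside the set. This has three consequences.

- A pair $\{u,v\}$ is bound exactly when it is adjacent in $G$.
- Two neighbors $u,w$ of $v$ are nonadjacent, so $\{u,w\}$ is not bound.
- The triple $\{u,v,w\}$ is bound exactly when both edges have an arrowhead at $v$. Indeed, a witness must contain $v$, and each of $u,w$ is then a bidirected neighbor or a parent of $v$.

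By Theorem 2, Algorithm 1 marks all edges correctly at $v$, unless $v$ has exactly one arrowhead. In that case it misses this one mark. Every pair that it joins wrongly consists of exceptional vertices.

The number of vertices with at most one parent is a sum of independent indicators with mean $\Theta(1/p)$. It is therefore $O(d/\log d)$ with high probability, which proves (a).

**(b)** Let $G^-$ be $G$ with all covered directed edges deleted. Deleting them one at a time and applying Theorem 3(i) gives $I(G^-)=I(G)$.

For every mixed graph $H$, fix a distribution $P_H$ faithful to $H$. Since $\mathcal M(G^-)\subseteq\mathcal M(G)$, the distribution $P_{G^-}$ is faithful to $G$. Give this distribution to the estimator.

Fix $u<v$ and condition on all edges other than $u\to v$. By Theorem 3(i), this determines whether the pair is covered. If it is covered, then $G^-$, and hence the estimator's output, does not depend on the remaining edge. The estimator errs on this pair with conditional probability at least $\min(p,1-p)=p$. Therefore
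$$\mathbb E[\mathrm{SHD}]\ge p\sum_{u<v}\Pr\big((u,v)\text{ is covered}\big)\ge pd^2\Big(\int_\tau^1m_t\,dt-o(1)\Big),$$
by Theorem 4(ii) and Fatou's lemma. Since $pd^2=2N_d$, this proves (b).

An estimator that uses only rational polynomial identities receives $I(G)$ for every faithful $P$. For such an estimator the same argument applies to any choice of faithful $P$.

**(c)** By Theorem 3(ii), the preceding argument applies with CI-covered pairs in place of covered pairs. It remains to count them.

Fix $t$, let $v=\lfloor td\rfloor$, and take $x<t-1/c$ with $\theta(x)>0$. By Lemma 4 with $\alpha=1$, the set $M$ of late proper ancestors of $v$ has linear size with high probability. All but $o(d)$ early vertices then have at least $\sqrt{\log d}$ children in $M$.

Condition on the directed edges. With high probability, the restriction of $B$ to the early ancestors of $v$ has a component $\Gamma$ of size $(x\theta(x)+o(1))d$. Given $\Gamma$, the vertex $v$ and the vertices of $M$ are adjacent to it independently, each with probability $\theta(x)+o(1)$. If $v$ is adjacent to $\Gamma$, then every vertex of $M$ adjacent to $\Gamma$ lies in $\mathrm{Dis}(v)$.

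Thus $(x-o(1))d$ pairs $(u,v)$ are each CI-covered with probability at least $\theta(x)-o(1)$. Letting $x\uparrow t-1/c$ and applying Fatou's lemma gives
$$\mathbb E[\mathrm{SHD}]\ge2N_d\Big(\int_0^{1-1/c}x\theta(x)\,dx-o(1)\Big).$$
The integral is positive when $bs(1-1/c)>1$, that is, when $c>c_{\rm CI}$. Both lower-bound arguments condition on the bidirected edges and use a fixed order, so giving these to the estimator changes nothing. ∎
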